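# Topological Priors of Bounded Order for Multi-label Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kappes, Speth, Reinelt and Schnörr force the segments of an image to be nested by means of a fourth-order energy that counts junctions. We ask which other topological priors can be expressed by factors whose order does not grow with the image. For priors that depend only on the multicut, with at least five labels and threefold junctions, we give a complete classification. Such priors see the number of junctions, whether the cut is empty, and one exceptional bit when there are four or six junctions. For nested segmentations with labels the answer is much richer. Two of them can be separated at bounded order if and only if their inclusion trees have different foldings, weighted by Euler numbers. This extends the Minsky–Papert theorem on topological predicates from two labels to any number, and it yields topological constraints that the Euler numbers of the labels cannot express.

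## 1 Introduction

### 1.1 Overview, Motivation

Prior knowledge about a segmentation is often topological: one region surrounds another, or an object has no holes. To use such knowledge in a graphical model, one would like to write it as a sum of factors of small order.

Kappes et al. [6, Sec. 6.3.2] give an example. They penalize every $2\times2$ block of pixels that carries more than two labels. A large penalty removes all junctions, so that the segments include each other. This *inclusion prior* consists of label permutation invariant (LPI) factors of order four, and it constrains the topology of the partition without referring to any label.

It is natural to ask what else can be done in this way. A topological prior may depend either on

(i) the segments together with their labels (*supervised case*), or on

(ii) the multicut of the pixel grid alone (*unsupervised case*).

We allow any number of factors, on pixels arbitrarily far apart, and bound only their order. In case (ii) we find that the example of [6] is essentially the only one. In case (i) we find that imposing the inclusion prior makes an infinite family of further invariants available, and we determine all of them.

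### 1.2 Related Work

For **binary images**, Minsky and Papert [10, Thm. 5.9] showed that topological predicates of bounded order are functions of the Euler number, apart from trivial exceptions such as emptiness. They credit the proof to Paterson. The Euler number itself is a sum over $2\times2$ blocks [2], which is exploited in recent segmentation methods [8]. We are not aware of a corresponding classification for more than two labels.

From the **modeling** side, Delong and Boykov [1] and Isack et al. [4] impose containment and exclusion through pairwise interactions between prescribed labels. Connectivity has been imposed through global constraints [11, 15]. Pylov [12] combines forbidden label contacts with conditions on Betti numbers, which are maintained during local search. These works construct particular priors, whereas we ask which priors exist.

Several of our **techniques** are borrowed. Sec. 3 is Paterson's switching idea, applied to two labels inside a multi-label image. The same local move appears as the bypass move in contact topology [3]. Averaging over symmetries and the one-in-a-box theorem come from [10]. Foldings of labeled graphs are due to Stallings [14], and the sums (4) below are coefficients of a Magnus expansion [9]. Our genericity assumption is a variant of Latecki's well-composedness [7].

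### 1.3 Contribution

1. We introduce the *folded inclusion tree* of a nested segmentation and prove that it is exactly what priors of bounded order can distinguish (Thm. 4.1).

2. We enforce a folded tree of depth $d$, in the sense of (3) below, with order $4d+10$. Linear growth in $d$ is necessary (Prop. 4.1). An LPI version has order independent of the number of labels.

3. We classify the priors of bounded order that depend only on the multicut (Thm. 5.1).

4. We deduce that the junction penalty and the inclusion prior of [6] are unique (Cor. 5.1).

### 1.4 Organization

Sec. 2 formulates the problem, and Sec. 3 introduces a local move that priors of low order cannot detect. We treat the supervised case in Sec. 4 and the unsupervised case in Sec. 5, and conclude in Sec. 6. A combinatorial reduction of plane maps is deferred to the appendix.

## 2 Problem Formulation

### 2.1 Basic Definitions

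Let $V$ be the $n\times n$ pixel grid and $L$ a finite set of labels. An *energy of order* at most $k$ is a function

$$J(x)=\sum_f\varphi_f(x_{ne(f)}),\qquad x\in L^V,\quad ne(f)\subseteq V,\quad |ne(f)|\le k,\tag{1}$$

with real-valued factors $\varphi_f$ and no auxiliary variables. The order of a product of energies is at most the sum of their orders. A factor is *LPI* if it is unchanged when one permutation of $L$ is applied to all its arguments. We write $\mathbb I(\cdot)$ for indicator functions.

An edge between 4-neighbors is *cut* if their labels differ. A labeling is *generic* if all border pixels have the same label and no $2\times2$ block has four cut edges. A block with three cut edges is a *junction*. In a generic labeling, junctions carry three labels and all other blocks at most two. Hence the penalty of [6] equals $\lambda j(x)$, where $j(x)$ is the number of junctions. A generic labeling with $j(x)=0$ is *nested*.

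A *map* is a finite plane graph with all vertices (junctions) of degree three, in which every arc separates two different faces. It may be empty or disconnected, and circles without vertices are allowed as arcs. Two faces are *adjacent* if they share an arc. A *labeled map* assigns labels to the faces so that adjacent faces differ. We identify maps under orientation-preserving homeomorphisms of the plane.

The segment boundaries of a generic labeling $x$ form a labeled map $M(x)$. Conversely, drawing the arcs as rectilinear paths shows that every labeled map occurs on all sufficiently large grids.

**Definition 2.1** (Topological prior). *A prior is a set $P$ of labeled maps. An energy $J$ represents $P$ if*

$$J(x)\le0\iff x\text{ is generic and }M(x)\in P.\tag{2}$$

*It enforces $P$ if in addition $J\ge0$. The least order of an energy that represents $P$ on the $n\times n$ grid is $\operatorname{ord}_n(P)$.*

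A large multiple of an enforcing energy can be added to any data term as a hard constraint. Representing is a weaker requirement, so impossibility results for it are stronger.

We say that $P$ has *bounded order* if $\sup_n\operatorname{ord}_n(P)<\infty$, and *low order* if $\liminf_n n^{-1/3}\operatorname{ord}_n(P)=0$. A prior that is not of low order thus needs order $\Omega(n^{1/3})$. A prior *separates* two labeled maps if it contains exactly one of them.

**Lemma 2.1.** *Let $J$ and $H\ge0$ be energies of order at most $k$.*

**(a)** *For large $\Lambda$, the energy $J+\Lambda H$ is positive wherever $H>0$.*

**(b)** *If $J$ represents or enforces a prior that is invariant under label permutations, then so does an energy of order at most $k$ with LPI factors.*

**(c)** *Let $x(z)$, $z\in\{0,1\}^N$, be labelings in which each pixel depends on at most one bit. Then $J(x(z))$ is a polynomial of degree at most $k$ in $z$. Its average over all $z$ with $|z|=i$ ones is a polynomial of degree at most $k$ in $i$.*

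*Proof.* Part (a) holds because $L^V$ is finite. For (b), average each factor over all permutations of $L$. For (c), each factor depends on at most $k$ bits, and a product of $r$ different bits has average $\binom ir/\binom Nr$. □

Counting forbidden blocks and cut edges along the border gives energies $H_{\rm gen},H_{\rm nest}\ge0$ of order four. They vanish exactly on the generic and on the nested labelings, respectively.

### 2.2 Supervised Case

Here a prior may depend on the labels, and we consider labelings that satisfy the inclusion prior. Their maps consist of disjoint circles, called *contours*. Such a map is determined by its *inclusion tree*, whose nodes are the labeled segments, whose edges are the contours, and whose root is the unbounded segment. We ask:

**(Q1)** Which inclusion trees can be separated by a prior of bounded order?

### 2.3 Unsupervised Case

A prior is *label-free* if membership depends only on the underlying map. We then regard it as a set of unlabeled maps. Junctions are allowed, and the representing energy may use the labels in any way. We ask:

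**(Q2)** Which label-free priors have bounded order?

For (Q2) we assume $|L|\ge5$. Our lower bounds use five labels and our upper bounds do not depend on $|L|$. So the choice $|L|=|V|$ made in [6] is covered as well.

## 3 Switches

### 3.1 Basic Definitions

A *bubble* is a circle that encloses nothing else.

Let $\gamma$ be a simple curve through a face $B$ that joins two different boundary points of $B$, neither of them a junction. Let $A_1,A_2$ be the faces behind these points. Inserting a *band* along $\gamma$ means taking a thin strip around $\gamma$ away from $B$ and uniting it with $A_1$ and $A_2$.

Suppose that $A_1$ and $A_2$ have the same label $a$. A *switch* inserts the band and also a new bubble with label $a$ next to it, on either side.

As a special case, let $\gamma$ run closely along a short piece of an arc between faces $A$ and $B$. The band then cuts a small disc off $B$. This gives the *pair move*, which adds a bubble with the label of $B$ inside $A$ and a bubble with the label of $A$ inside $B$.

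### 3.2 Switching Theorem

We use the one-in-a-box theorem [10, Thm. 3.2]: *Split $4m^3$ bits into $m$ boxes of size $4m^2$, and let $f(z)=1$ if every box contains a one and $f(z)=0$ otherwise. A real polynomial that is positive exactly where $f=1$ has degree at least $m$.* Replacing $p$ by $\varepsilon-p$ gives the same bound for the negation of $f$.

**Theorem 3.1.** *A prior of low order does not separate two labeled maps that differ by a switch.*

*Proof.* Let $M'$ arise from $M$ by a switch, and let $b$ be the label of $B$. Draw $M$ on a grid so that $\gamma$ is horizontal and meets vertical pieces of the boundary. Duplicating rows and columns preserves genericity and the map.

Put $q=m(4m^2+2)-1$. On every grid with $n\ge Cm^3$, where $C$ depends only on $M$ and $\gamma$, we can therefore draw $M$ so that a neighborhood of $\gamma$ is a rectangle with columns $0,\dots,2q+2$ and rows $1,\dots,7$. Its first and last columns have label $a$, and its other pixels have label $b$.

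For $1\le i\le q$, call the pixels $(2i,2)$, $(2i,4)$, $(2i,6)$ the bottom, middle and top node of *stage* $i$. For each box in turn we use one stage per bit, then a test stage, and then a reset stage unless the box is the last one. The top and bottom nodes of stage $q$ have no pointer. Every other node points to the node on its right, with three exceptions:

- in the stage of a bit that equals one, the middle node points up;
- in a test stage, the middle node points down;
- in a reset stage, the top node points down.

The pointers form two trees $T_{\rm top}$ and $T_{\rm bot}$, which end in the top and bottom node of stage $q$. Follow them from the first middle node. The path reaches the top row before the next test if the current box contains a one. Otherwise it drops to the bottom row and stays there. So the first middle node lies in $T_{\rm top}$ if and only if $f(z)=1$.

Define $x(z)$ by giving label $a$ to all nodes, to the pixel between the two ends of each pointer, and to the pixels $(1,4)$ and $(2q+1,6)$. Each pixel depends on at most one bit. In every block of the rectangle, the pixel with two odd coordinates has label $b$. If any pixel of the block has label $a$, then so does the one with two even coordinates. Hence no block has four cut edges, and $x(z)$ is generic.

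The pixels of the two trees form two disjoint discs. If $f(z)=0$, one disc is attached to the left column and the other to the right column, so the map is $M$. If $f(z)=1$, then $T_{\rm top}$ joins the two columns and $T_{\rm bot}$ is a bubble below it. After reflecting the construction if necessary, this map is $M'$.

By Lemma 2.1(c), a prior that separates $M$ and $M'$ has order at least $m$ whenever $n\ge Cm^3$. □

## 4 Priors for Nested Segmentations

### 4.1 Folded Inclusion Trees

A *word* is a sequence $t=t_0t_1\cdots t_r$ of labels, and its length is $|t|=r$. We view it as a walk in the complete graph on $L$. The rules $aa\to a$ and $aba\to a$ remove pauses and backtracking and lead to a unique *reduced* word.

The reduced words with a given first label form a tree, in which the parent $t^-$ of $t$ is obtained by deleting the last label. The neighbors of a word in this tree have pairwise different last labels.

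Let $X$ be a nested labeled map. For a segment $v$, let $w(v)$ be the reduction of the label sequence on the path from the root to $v$. Adjacent segments have adjacent words. Hence the word of a neighbor of $v$ is determined by $w(v)$ and the label of that neighbor. In particular, every walk from the root to $v$ reduces to $w(v)$. A pixel inherits the word of its segment.

Each contour lies between segments with words $t^-$ and $t$, for some $t$. We give it the sign $+1$ if the inner segment has the word $t$, and $-1$ otherwise.

**Definition 4.1** (Folded inclusion tree). *The folded inclusion tree of $X$ is $F(X)=(S_X,m_X)$. Here $S_X$ is the set of words of the segments, and the weight $m_X(t)$ is the sum of the signs of the contours between $t^-$ and $t$. We set $m_X(t)=0$ if $|t|=0$ or $t\notin S_X$. The depth of $F(X)$ is the largest length of a word in $S_X$.*

The set $S_X$ is closed under prefixes. For $|t|\ge1$, the weight $m_X(t)$ is the Euler number of the region whose words begin with $t$. We associate with $X$ the prior

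$$P_X=\{Y\text{ nested}\mid S_Y\subseteq S_X,\ m_Y=m_X\}.\tag{3}$$

If all leaves of $S_X$ have nonzero weight, then $P_X$ consists exactly of the maps with folded tree $F(X)$.

### 4.2 Reading Words with Bounded Order

The word of a pixel depends on arbitrarily many other pixels. Nevertheless, short words can be read at bounded order.

**Lemma 4.1.** *Let $g$ be a real function on the reduced words of length at most $D$, and let $v$ be a pixel. There is an energy $g_v$ of order at most $2D+1$ such that $g_v(x)=g(w(v))$ whenever $x$ is nested and $|w(v)|\le D$.*

*Proof.* For labels $a\ne b$, let $\epsilon_{ab}(a,b)=1$ and $\epsilon_{ab}(b,a)=-1$, and let $\epsilon_{ab}$ vanish on all other pairs. For a reduced word $t$ of length $r$ and any word $y=y_0\cdots y_N$, put

$$c_t(y)=\mathbb I(y_0=t_0)\sum_{1\le i_1<\dots<i_r\le N}\ \prod_{k=1}^r\epsilon_{t_{k-1}t_k}(y_{i_k-1},y_{i_k}).\tag{4}$$

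This has order at most $2r+1$ in $y$. We claim that it is unchanged by reducing $y$.

A step from $a$ to $a$ contributes nothing. Now consider the two consecutive steps of a subword $aba$. A nonzero term that uses both would require $\{t_{k-1},t_k\}=\{t_k,t_{k+1}\}$ for some $k$, which is impossible because $t$ is reduced. The terms that use exactly one of the two steps cancel in pairs. The remaining terms are those of the shortened word, which proves the claim.

If $u$ is reduced and $|u|\le|t|$, then $c_t(u)=\mathbb I(u=t)$. Indeed, the sum is empty for $|u|<|t|$. For $|u|=|t|$ it has one term, and $u_0=t_0$ forces $u_1=t_1$, $u_2=t_2$, and so on, if this term is to be nonzero.

So the matrix $(c_t(u))_{|t|,|u|\le D}$, indexed by reduced words, is triangular with unit diagonal. Thus $g$ is a linear combination of the $c_t$ with $|t|\le D$. We evaluate this combination on the labels along the pixel row from the left border to $v$. These labels reduce to $w(v)$. □

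**Lemma 4.2.** *Let $t$ be reduced with $|t|\le d$. There are energies $\alpha_t,\mu_t$ of order at most $2d+5$ such that, for every nested $x$ whose folded tree has depth at most $d$, the number of pixels with word $t$ is $\alpha_t(x)$ and the weight of $t$ is $\mu_t(x)$.*

*Proof.* For $\alpha_t$, apply Lemma 4.1 to the indicator of $t$ and sum over all pixels. Put $\mu_t=0$ if $|t|=0$.

Seen from inside, a simple closed rectilinear curve has four more convex than concave corners. So for $|t|\ge1$ the weight of $t$ is $(N_1-N_3)/4$, where $N_i$ counts the blocks that have $i$ pixels with word $t$ and $4-i$ pixels with word $t^-$. Such a block is recognized from its four labels and the word of one of its pixels. This takes order at most $4+(2d+1)$. □

### 4.3 Separation Theorem

We now answer (Q1).

**Theorem 4.1.** *Let $X$ be a nested labeled map whose folded tree has $s$ words and depth $d$.*

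**(a)** *No prior of low order separates $X$ from a nested map $Y$ with $F(Y)=F(X)$.*

**(b)** *On every grid, $P_X$ is enforced by an energy of order at most $4d+10$.*

**(c)** *On every grid, the union of the priors $\sigma P_X$ over all label permutations $\sigma$ is enforced by LPI factors of order at most $2s(s+1)(2d+5)$.*

*Consequently, two nested maps are separated by a prior of bounded order if and only if their folded trees differ. They are separated at bounded order with LPI factors if and only if no label permutation carries one folded tree to the other.*

*Proof.* Write $F(X)=(S,m)$.

**(a)** We use two operations on the inclusion tree.

The first is the pair move. For an edge $uv$, it attaches a leaf with the label of $u$ to $v$, and a leaf with the label of $v$ to $u$. The two new contours lie between the words $w(u)$ and $w(v)$ and have opposite signs. So $F$ is preserved.

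The second is a *transfer*. Let $u$ be a child of $v$, and let $u'\ne u$ be a neighbor of $v$ with the same label as $u$. The transfer hands all children of $u$ to $u'$. This is a switch: a band through $v$ merges $u$ into $u'$, and the new bubble takes the place of $u$. The segment $v$ stays connected because the band joins two different contours. Since $w(u)=w(u')$, a transfer preserves all words and signs.

By Thm. 3.1, it suffices to bring $X$ by these operations and their inverses to a form that depends only on $(S,m)$.

Let $R$ be a maximal subtree that contains the root and on which $w$ is injective. Call a node *settled* if it lies in $R$ or is a leaf with parent in $R$. Let $u\notin R$ be a child of $v\in R$. By maximality, $w(u)=w(u')$ for some $u'\in R$. Since $w$ embeds $R$ into a tree and $w(u')$ is adjacent to $w(v)$, the node $u'$ is adjacent to $v$.

If some node is not settled, we can choose such a $u$ that is not a leaf. We transfer its children to $u'$ and enlarge $R$ until it is maximal again. This settles $u$, keeps all settled nodes settled, and preserves the number of nodes. So eventually every node is settled.

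Now $w$ is an isomorphism of rooted trees from $R$ onto $S$, and all contours of $R$ are positive. For $t\in S$ with $|t|\ge1$, let $p_t$ count the leaves outside $R$ that have word $t$ and a parent with word $t^-$. Let $q_t$ count those that have word $t^-$ and a parent with word $t$. Then

$$m(t)=1+p_t-q_t.\tag{5}$$

Inverse pair moves achieve $\min(p_t,q_t)=0$ for all $t$. By (5), the resulting tree is determined by $(S,m)$.

**(b)** Apply Lemma 4.1 with $D=d+1$ and $g(t)=\mathbb I(t\notin S)$, and put

$$J=H_{\rm nest}+\sum_{v\in V}g_v^2+\sum_{t\in S}\bigl(\mu_t-m(t)\bigr)^2.\tag{6}$$

This energy is nonnegative and has order at most $4d+10$. Let $x$ be nested. If $x$ has a word outside $S$, then a shortest such word has length at most $d+1$, and $g_v(x)=1$ at its pixels. Otherwise all $g_v(x)$ vanish and Lemma 4.2 applies, so that $J(x)=0$ if and only if the weights of $x$ equal $m$.

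**(c)** Let $H=H_{\rm nest}+\sum_vg_v^2$, where now $D=d+1$ and $g(t)=\mathbb I(|t|=d+1)$. As in (b), $H$ vanishes exactly on the nested labelings of depth at most $d$. In the rest of the proof, all words are reduced and have length at most $d$.

Let $Z$ be the set of values of $m$. Then $0\in Z$ and $|Z|\le s$. Consider a set $U$ of at most $s+1$ words and a function $h:U\to Z$. Call $(U,h)$ *forbidden* if there is no permutation $\sigma$ with $U\subseteq\sigma S$ and $h=(\sigma m)|_U$. Add to $H$ the squares of the following energies:

$$\prod_{c\in Z}(\mu_t-c)\qquad\text{for every word }t,\tag{7}$$

$$\prod_{t\in U}\Bigl(\alpha_t\prod_{c\in Z\setminus\{h(t)\}}(\mu_t-c)\Bigr)\qquad\text{for every forbidden }(U,h),\tag{8}$$

$$\sum_t\mu_t^2-\sum_tm(t)^2.\tag{9}$$

The order is at most $2s(s+1)(2d+5)$.

Suppose $H(x)=0$. The terms (7) vanish exactly if all weights of $x$ lie in $Z$. In that case, (8) is nonzero exactly if all words of $U$ occur in $x$ with the weights $h$. So all terms vanish on every $\sigma P_X$.

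Conversely, suppose that all terms vanish. Every pair with $|U|=s+1$ is forbidden, so $x$ has at most $s$ words. Taking for $U$ all of them gives a permutation $\sigma$ such that $U\subseteq\sigma S$ and the weights of $x$ agree with $\sigma m$ on $U$. By (9), $\sigma m$ vanishes outside $U$. Hence $M(x)\in\sigma P_X$. Lemma 2.1(b) makes the factors LPI.

For the final statements, note that $Y\in P_X$ and $X\in P_Y$ together imply $F(X)=F(Y)$. Likewise, $Y\in\sigma P_X$ and $X\in\tau P_Y$ imply $|S_X|=|S_Y|$ and hence $F(Y)=\sigma F(X)$. The converse directions follow from (a), since priors represented by LPI factors are invariant under label permutations. □

### 4.4 Examples, Optimality of the Order

With two labels, $S_X$ is $\{a\}$ or $\{a,ab\}$, and the only weight is the Euler number of the foreground. Thm. 4.1 then reduces to the theorem of Minsky and Papert.

With three labels there are new invariants. Let $X$ be the chain of rings $a\supset b\supset c\supset a\supset b$. Let $Y$ be the chain $a\supset b\supset c\supset a$ with an additional $b$-bubble in the background. For every label, the two maps have the same number of segments and the same Euler number. They also have equally many contours for each pair of outer and inner label. But $m_X(ab)=1$ and $m_Y(ab)=2$, so a prior of order at most 22 separates them.

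On the other hand, the pair move is always available. So a prior of low order that admits a nonempty map can neither bound the number of segments nor force the inclusion tree to be a chain.

**Proposition 4.1.** *Let $X$ consist of $d$ concentric contours with labels $a,b,c,a,b,c,\dots$ from the outside in. On large grids, every energy that enforces $P_X$ has order greater than $d/3$.*

*Proof.* Let $N=\lfloor d/3\rfloor+1$. In the background of $X$, reserve $2N$ concentric annuli, numbered from the outside and separated by label $a$. If $z_i=0$, annuli $i$ and $2N+1-i$ have label $a$. If $z_i=1$, the first consists of two rings labeled $b,c$ and the second of two rings labeled $c,b$.

Read inwards, the labels spell $a(bca)^{|z|}(cba)^{|z|}$. The new contours cancel in the weights, and the longest new word has length $3|z|$. So the map lies in $P_X$ if and only if $|z|<N$. The averaged polynomial of Lemma 2.1(c) vanishes at $0,\dots,N-1$ but not at $N$, so it has degree at least $N$. □

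## 5 Label-free Priors

### 5.1 Tetrahedral Maps

Let $\theta$ be the map with two junctions joined by three arcs, and let $K_4$ be the plane tetrahedron. We write $M+M'$ for two maps placed side by side. The number of junctions of any map is even.

For a labeled map, let $o$ be the number of three-element label sets that occur at an odd number of junctions. We call a map with four or six junctions *tetrahedral* if $o=4$.

**Lemma 5.1.** *Being tetrahedral does not depend on the labeling.*

*Proof.* Consider each connected component on its own, with the labels on the sides of its arcs. Suppose that two junctions are joined by two arcs. Their third arcs leave on the same side of this cycle, since otherwise they would have the same face on both sides. So the two arcs bound a face of the component, and the two junctions carry the same three labels.

Delete one of the two arcs, give that face the label from across the deleted arc, and smooth out the two junctions. This yields a properly labeled component and does not change $o$.

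Repeating this step, with choices that ignore the labels, leaves circles and simple cubic plane graphs. With at most six junctions there is at most one such graph, and it is $K_4$ or the triangular prism.

If there is none, then $o=0$. The four faces of $K_4$ are pairwise adjacent, so $o=4$ for every labeling. For the prism, $o=0$ if its two triangles have the same label, and $o=6$ otherwise. □

We divide the unlabeled maps into the following *classes*:

- $\mathcal O$, which contains only the empty map;
- $\mathcal T_4$ and $\mathcal T_6$, the tetrahedral maps with four and six junctions;
- $\mathcal J_i$ for $i=0,2,4,\dots$, all remaining maps with $i$ junctions.

For example, $K_4\in\mathcal T_4$ and $K_4+\theta\in\mathcal T_6$, whereas $i\theta\in\mathcal J_{2i}$ for $i\ge1$.

### 5.2 Bands and Bubbles

A band in an unlabeled map is *admissible* if the faces $A_1,A_2$ behind its ends are equal or non-adjacent.

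**Lemma 5.2.** *For every admissible band there is a labeling with five labels in which $A_1$ and $A_2$ agree.*

*Proof.* In the adjacency graph of the faces, delete the face $B$ crossed by the band and identify $A_1$ with $A_2$. The result has no loops. It is planar, being a subgraph of the graph obtained by contracting $A_1B$ and $A_2B$. Every loopless planar graph can be properly colored with four colors [13]. Give $B$ the fifth. □

**Lemma 5.3.** *A label-free prior of low order is invariant under inserting an admissible band, and under adding a bubble to a nonempty map.*

*Proof.* By Lemma 5.2 and Thm. 3.1, the prior is invariant under inserting an admissible band together with a bubble. It therefore suffices to treat bubbles.

Let $B$ be a face of a nonempty map $M$, and let $M_r$ be $M$ with $r$ concentric circles added in $B$. Choose a face $A$ of $M$ adjacent to $B$. In $M_2$, the band through $B$ from $A$ to the new ring is admissible. The corresponding switch gives $M$ with one bubble in $A$ and one in $B$. This map also arises from $M$ by a pair move. So the prior does not separate $M$ and $M_2$. Applying this to the innermost new face of $M_r$ shows that membership of $M_r$ depends only on the parity of $r$.

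Label $M$ so that $B$ has label $a$. Draw $N$ concentric squares in $B$ with labels $b,a,b,\dots$, and reserve a thin ring just outside each of them. Give the $i$-th ring a third label $c$ if $z_i=1$, and leave it unchanged otherwise. The resulting map is $M_{N+|z|}$, and it fits on a grid with $n=O(N)$.

If the prior separated $M_0$ and $M_1$, the averaged polynomial of Lemma 2.1(c) would alternate between positive and nonpositive values at $0,\dots,N$. Its degree would be at least $N$, and the prior would have order $\Omega(n)$. □

### 5.3 Classification Theorem

We now answer (Q2). The combinatorial part of the argument is Thm. A.1 in the appendix, which states that admissible bands and bubbles connect any two nonempty maps of the same class.

**Theorem 5.1.** *Let $|L|\ge5$ and let $P$ be a label-free prior.*

**(a)** *If $P$ is not a union of classes, then $\operatorname{ord}_n(P)=\Omega(n^{1/3})$.*

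**(b)** *$P$ has bounded order if and only if $P$ or its complement is a union of finitely many classes. In that case, LPI factors of an order independent of $|L|$ suffice.*

*Proof.* **(a)** This follows from Lemma 5.3 and Thm. A.1.

**(b)** Suppose that $P$ has order at most $k$ on all grids. By (a) it is a union of classes. Draw $N$ copies of $\theta$ side by side, and replace the $i$-th by background if $z_i=0$. For $1\le i\le N$, the averaged polynomial is nonpositive at $i$ exactly if $\mathcal J_{2i}\subseteq P$. Its degree is at most $k$, and $N$ is arbitrary. So membership changes at most $k$ times along $\mathcal J_2,\mathcal J_4,\dots$.

Conversely, let $P$ be a finite union of classes with at most $r$ junctions. For each $0\le i\le r$ there is an energy $J_i$ of order at most 24 that satisfies (2) on the generic labelings with $i$ junctions:

- For $i=0$, take a constant or $\pm(\text{number of cut edges}-\tfrac12)$.
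- For $i\in\{4,6\}$, use one factor for each set of $i$ blocks. It vanishes unless all these blocks are junctions. In that case it determines the class from their labels, and returns $-1$ if the class belongs to $P$ and $1$ otherwise.
- For all other $i$, take a constant.

Let $\delta_0,\dots,\delta_r$ be the Lagrange polynomials for the points $0,\dots,r$. The junction count $j$ is an energy of order four. By Lemma 2.1(a),

$$J=\sum_{i=0}^r\delta_i(j)\,J_i+\Lambda\Bigl(H_{\rm gen}+\prod_{i=0}^r(j-i)^2\Bigr)\tag{10}$$

represents $P$ for large $\Lambda$. Its order is bounded in terms of $r$ alone. The complement of $P$ is represented by $\varepsilon-J+\Lambda'H_{\rm gen}$ for small $\varepsilon>0$ and large $\Lambda'$. Finally, apply Lemma 2.1(b). □

### 5.4 Uniqueness of the Junction Penalty and the Inclusion Prior

The tetrahedral exceptions disappear in the two settings considered in [6]: a penalty whose value is itself topological, and a hard constraint that allows independent objects to coexist.

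**Corollary 5.1.** *Let $|L|\ge5$.*

**(a)** *Let $\Phi$ be a real function on unlabeled maps. Suppose that, on every grid, $\Phi(M(x))$ agrees on generic labelings with an energy of order at most $k$. Then $\Phi$ is a polynomial in the number of junctions. If also $\Phi(M+M')=\Phi(M)+\Phi(M')$, then $\Phi=\lambda j$ for some $\lambda$.*

**(b)** *Let $P$ be a nonempty label-free prior that is closed under $+$ and can be enforced at bounded order. Then $P$ is $\mathcal O$, the set of all maps, or the inclusion prior $\mathcal O\cup\mathcal J_0$.*

*Proof.* **(a)** Every sublevel set of $\Phi$ has bounded order, so $\Phi$ is constant on classes. Place copies of $\theta$, each controlled by one bit, beside a map $M$. Lemma 2.1(c) shows that $i\mapsto\Phi(M+i\theta)$ is a polynomial of degree at most $k$. In particular, $\Phi(i\theta)=p(2i)$ for some polynomial $p$.

For $i\ge4$, the map $M+i\theta$ lies in $\mathcal J_{j(M)+2i}$, so $\Phi(M+i\theta)=p(j(M)+2i)$. Both sides are polynomials in $i$, hence they also agree at $i=0$. If $\Phi$ is additive, then $p(2i)=i\,\Phi(\theta)$.

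**(b)** Suppose that $P$ contains a map with a junction. Then it meets infinitely many classes, so by Thm. 5.1 it contains all but finitely many. For any $M$, it therefore contains $M+i\theta$ for all large $i$. On a large grid, the averaged polynomial of an enforcing energy then has more zeros than the bound on its degree. So it vanishes at $i=0$, and $M\in P$.

Otherwise $P\subseteq\mathcal O\cup\mathcal J_0$. If $P$ contains $\mathcal J_0$, the same argument with bubbles in place of $\theta$ shows that it contains $\mathcal O$. □

## 6 Conclusion

We determined which topological properties of a generic multicut can be expressed at bounded order. Up to three exceptional classes, they depend only on the number of junctions. Once junctions are excluded and labels are taken into account, bounded order reaches exactly the folded inclusion tree, also with LPI factors up to a permutation of the labels.

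Our results concern expressiveness, and we make no claim about the cost of inference with the new energies. We have not classified label-dependent priors in the presence of junctions, priors on labelings with fourfold junctions, or label-free priors with fewer than five labels. We did not try to optimize the exponent $1/3$.

## Appendix

For nonempty unlabeled maps, write $M\approx M'$ if they are connected through nonempty maps by admissible bands, additions of bubbles, and the inverses of these moves.

**Theorem A.1.** *Two nonempty maps satisfy $M\approx M'$ if and only if they belong to the same class.*

*Proof.* By Lemma 5.2, each move can be carried out on a labeled map, where it changes neither the junctions nor their labels. By Lemma 5.1 it preserves the class.

For the converse, we reduce every map to a normal form. We use that $M\approx M'$ implies $M+Z\approx M'+Z$, since $Z$ can be placed far away from all moves.

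**Step 1: Splitting off $\theta$.** Let $e$ be an arc between junctions $p$ and $q$. These are different, because a loop would force an arc with the same face on both sides. Besides the two faces along $e$, there is a third face at $p$ and a third face at $q$. We call them the *end faces* of $e$.

Suppose that the end faces are equal or non-adjacent. Then we can join them by an admissible band that runs closely along one side of $e$, and afterwards by a second one along the other side. Now $p$ and $q$ form a component $\theta$ that encloses nothing else. We call this *splitting at $e$*.

We claim that every component $C\ne K_4$ with junctions has an arc at which we can split. The faces of $C$ correspond bijectively to the faces of the map that touch $C$, and two of them can be adjacent only along $C$. So we may consider $C$ alone. Assume that the end faces of every arc are different and adjacent.

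By Euler's formula, $C$ has a face $F$ with $r$ sides, where $2\le r\le5$. Let $N_1,\dots,N_r$ be its neighbors in cyclic order. The side between $F$ and $N_i$ has the end faces $N_{i-1}$ and $N_{i+1}$, which rules out $r=2$. Any two different indices have cyclic distance one or two, so the $N_i$ are pairwise different and adjacent. For $r\ge4$ this would give five pairwise adjacent faces, contrary to planarity. Hence $r=3$.

Consider the arc that leaves the corner of $F$ between $N_1$ and $N_2$. One of its end faces is $F$. The other is adjacent to $F$ and different from $N_1,N_2$, so it is $N_3$. By symmetry, each of the three arcs leaving $F$ ends at a junction of $N_1,N_2,N_3$.

Two different junctions of this kind, together with a point of $F$, could be joined to points of $N_1,N_2,N_3$ to give a plane drawing of $K_{3,3}$. So the three arcs end at the same junction, and $C=K_4$. This proves the claim.

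Splitting a component other than $\theta$ decreases the number of junctions outside components $\theta$. We therefore reach a map whose components are circles or copies of $\theta$ and $K_4$.

**Step 2: Moving components outwards.** Suppose that some component does not touch the unbounded face. Choose such a component $C$ that encloses no other. If it is a circle, remove it.

Otherwise, let $A$ be the face of the remaining map in which $C$ lies, and let $B$ be a face of that map adjacent to $A$. Insert a band that starts on an arc between $A$ and $B$, runs closely around $C$, and returns alongside itself. This band is admissible. Afterwards $C$ is surrounded by a new circle, which lies in $B$, and the rest of the map is unchanged up to homeomorphism.

Next insert a band from this circle to an outer arc of $C$. It joins $B$ to an inner face of $C$, so it is admissible. It turns the circle and $C$ into one component that is isomorphic to $C$ as a graph. All plane drawings of $\theta$ give the same unlabeled map, and likewise for $K_4$. So we have moved $C$ from $A$ to $B$.

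In this way we move $C$ to the unbounded face, and we repeat the process for the other components. Then we remove the remaining circles, keeping one if there are no junctions. Thus every nonempty map is equivalent to a single circle or to

$$a\,\theta+b\,K_4,\qquad 2a+4b=j.\tag{11}$$

For $j\le6$, each class of nonempty maps contains exactly one of these forms. This proves the theorem for $j\le6$.

**Step 3: Eight or more junctions.** Let $D$ be the map with faces $1,\dots,6$ and junctions

$$123,\ 124,\ 134,\ 235,\ 245,\ 346,\ 356,\ 456.$$

It arises from $K_4$ with faces $2,3,4,5$ by truncating the junctions $234$ and $345$. Face 1 is adjacent neither to 5 nor to 6.

The arc between faces 2 and 3 has the end faces 1 and 5. Label the faces by their numbers, but give face 5 the label 1. Splitting at this arc leaves, besides a $\theta$, six junctions with labels

$$124,\ 134,\ 124,\ 346,\ 136,\ 146.$$

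Here $o=4$, so the remainder is tetrahedral.

The arc between faces 3 and 4 has the end faces 1 and 6. If we instead give face 6 the label 1 and split there, we are left with

$$123,\ 124,\ 235,\ 245,\ 135,\ 145.$$

Here $o=6$, so the remainder is not tetrahedral.

In both cases we move the new $\theta$ outwards as in Step 2 and apply the result for six junctions. This gives

$$K_4+2\theta\approx D\approx4\theta.\tag{12}$$

Finally, a band through the unbounded face joins the two components of $2K_4$ into one component with eight junctions. By Step 1 we can split a $\theta$ off it. The result for six junctions and (12) then give

$$2K_4\approx4\theta.\tag{13}$$

Let $j\ge8$ in (11). By (13) we may assume $b\le1$. If $b=1$, then $a\ge2$ and (12) applies. So every map with $j\ge8$ junctions is equivalent to $(j/2)\,\theta$. □

## References

[1] A. Delong and Y. Boykov. Globally optimal segmentation of multi-region objects. In *ICCV*, 2009.

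[2] S. B. Gray. Local properties of binary images in two dimensions. *IEEE Transactions on Computers*, C-20(5):551–561, 1971.

[3] K. Honda. On the classification of tight contact structures I. *Geometry & Topology*, 4:309–368, 2000.

[4] H. Isack, O. Veksler, I. Oguz, M. Sonka, and Y. Boykov. Efficient optimization for hierarchically-structured interacting segments (HINTS). In *CVPR*, 2017. Preprint version: [5].

[5] H. Isack et al. Efficient optimization for hierarchically-structured interacting segments (HINTS). arXiv:1703.10530, 2017.

[6] J. H. Kappes, M. Speth, G. Reinelt, and C. Schnörr. Higher-order segmentation via multicuts. arXiv:1305.6387, 2013.

[7] L. Latecki. Multicolor well-composed pictures. In *Vision Geometry III*, Proc. SPIE 2356, 1995.

[8] L. Li, Q. Ma, C. Ouyang, J. C. Paetzold, D. Rueckert, and B. Kainz. Topology optimization in medical image segmentation with fast Euler characteristic. arXiv:2507.23763, 2025.

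[9] W. Magnus. Beziehungen zwischen Gruppen und Idealen in einem speziellen Ring. *Mathematische Annalen*, 111:259–280, 1935.

[10] M. Minsky and S. Papert. *Perceptrons: An Introduction to Computational Geometry*. MIT Press, 1969. Expanded edition, 1988.

[11] S. Nowozin and C. H. Lampert. Global connectivity potentials for random field models. In *CVPR*, 2009.

[12] P. A. Pylov. Anatomical relation graphs and certified relaxation for structure-consistent multi-class segmentation of tomographic images. arXiv:2612.19188, 2026.

[13] N. Robertson, D. Sanders, P. Seymour, and R. Thomas. The four-colour theorem. *Journal of Combinatorial Theory, Series B*, 70:2–44, 1997.

[14] J. R. Stallings. Topology of finite graphs. *Inventiones Mathematicae*, 71:551–565, 1983.

[15] S. Vicente, V. Kolmogorov, and C. Rother. Graph cut based image segmentation with connectivity priors. In *CVPR*, 2008.
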